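# On the Role of Cliques and Colorings in the Complexity of Modularity Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity clustering seeks a partition of a graph whose parts contain many more edges than the degrees predict. DasGupta and Desai [7] gave logarithmic approximations under bounds on the degrees, and proved inapproximability for graphs with very large cliques. We ask whether large cliques are the *only* obstacle to approximating the modularity of a simple graph, and show that they are.

For every simple graph with clique number $\omega$ and chromatic number $\chi$, we give an $O(\log\chi)$-approximation in time $2^{O(\omega)}n^{O(1)}$. It needs no coloring and no assumption on the degrees. In particular, bipartite graphs have a polynomial-time constant-factor approximation. The ratio is optimal under the Unique Games Conjecture, and the running time is optimal under the Exponential Time Hypothesis. We also prove that a graph with $m$ edges and modularity $\mathsf{OPT}$ has only $O(\omega+m\cdot\mathsf{OPT})$ distinct neighborhoods.

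## 1 Introduction

Biological and social networks are often analyzed by dividing their nodes into communities, and the modularity of Newman and Girvan [18] is a standard objective for this task. Such networks may have hubs adjacent to a large fraction of all nodes. Each node enters the objective with a negative weight proportional to its squared degree, so one hub can outweigh the entire optimum. These weights are the reason for the degree bounds in [7].

The inapproximable instances in [7] have large degrees, but they also have cliques of linear size. This paper separates the two features. We show that degrees can be arbitrary, that cliques govern the time needed for an approximation, and that colorings govern its quality.

### 1.1 The Basic Setup

Unless stated otherwise, $G=(V,E)$ is simple and unweighted, with $n$ nodes, $m$ edges, clique number $\omega$ and chromatic number $\chi$. Isolated nodes do not affect modularity and are discarded, so $m\ge n/2$.

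Let $A$ be the adjacency matrix and $d$ the degree vector. For $S\subseteq V$, let $\bar S=V\setminus S$, let $\mathbf 1_S$ be its indicator vector, and let $\mathrm{vol}(S)=d\cdot\mathbf 1_S$. The numbers of edges inside and leaving $S$ are $e(S)$ and $e(S,\bar S)$. Define
$$B=A-\frac{dd^{\mathrm T}}{2m},\qquad Q(x)=x^{\mathrm T}Bx,\qquad Q(S)=Q(\mathbf 1_S)=2e(S)-\frac{\mathrm{vol}(S)^2}{2m}.$$
The modularity of a partition is the sum of $Q(C)/2m$ over its clusters $C$. Its maximum is $\mathsf{OPT}$, and its maximum over partitions into at most two clusters is $\mathsf{OPT}_2$. Direct expansion gives
$$Q(x+\mu\mathbf 1)=Q(x)=\min_{\lambda\in\mathbb R}\,(x-\lambda\mathbf 1)^{\mathrm T}A(x-\lambda\mathbf 1),\tag{1}$$
$$Q(S)=Q(\bar S)=\frac{4e(S)e(\bar S)-e(S,\bar S)^2}{2m}.\tag{2}$$
Let $q=\max_SQ(S)=m\,\mathsf{OPT}_2$, and let $q_f=\max\{Q(y):y\in[-1,1]^V\}$ be the *fractional* optimum. By [7, Lemma 2.1] and (1),
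$$q\le m\,\mathsf{OPT}\le 2q,\qquad 4q\le q_f.\tag{3}$$

Two nodes are *twins* if they have the same open neighborhood. Let $t(G)$ be the number of twin classes. Thus $G$ is a *blow-up* of a graph on $t(G)$ nodes, each node being replaced by an independent set.

### 1.2 Brief History of the Problem

Computing $\mathsf{OPT}$ is NP-hard [5]. The paper [7] proves APX-hardness for $(n-4)$-regular graphs. It gives an $O(\log d)$-approximation for $d$-regular graphs with $d<n/(2\ln n)$, and an $O(\log d_{\max})$-approximation when the maximum degree satisfies $d_{\max}<n^{1/5}/(16\ln n)$. Its authors observe that dropping these bounds calls for a description of the graphs of very small modularity.

Dinh, Li and Thai [8] ruled out every finite ratio for weighted graphs and multigraphs, unless P = NP. Constant ratios are known for certain power-law degree sequences [9]. Meeks and Skerman [15] gave an exact algorithm parameterized by vertex cover number and an approximation scheme parameterized by treewidth. Both parameters are at least $\chi-1$, and both are unbounded on bipartite graphs. The best additive guarantee we know of is $0.3790$ [10].

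Complete multipartite graphs have modularity zero [4, 13]. McDiarmid and Skerman [14] showed that so does every graph obtained from $K_n$ by deleting at most $n/2$ edges. Lower bounds such as that of [1] hold under conditions on the degree sequence.

### 1.3 Informal Summary of Our Results

**Hardness Results.** Under the Exponential Time Hypothesis (ETH), no finite ratio can be achieved on simple graphs in time $2^{o(\omega)}n^{O(1)}$ (Theorem 3.1). Under the Unique Games Conjecture, some ratio $\Omega(\log r)$ is hard on $r$-colorable graphs, even triangle-free ones (Theorem 4.1).

**Approximation Algorithms.** Our main result, Theorem 4.3, matches both bounds with an $O(\log\chi)$-approximation in time $2^{O(\omega)}n^{O(1)}$. It runs in polynomial time whenever $\omega=O(\log n)$, and under ETH this range cannot be enlarged. To our knowledge, no constant ratio was known even for bipartite graphs.

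**Graphs of Small Modularity.** Theorem 3.2 shows that $t(G)=O(\omega+m\,\mathsf{OPT})$. So a graph of modularity zero is a blow-up of a graph on $O(\omega)$ nodes. For each $r$, all $K_r$-free graphs of modularity zero are therefore blow-ups of finitely many graphs.

All three positive statements, on ratio, time and structure, rest on Theorem 2.4. It says that $q_f=O(q+\omega)$ whatever the degrees are. Constants are absolute and have not been optimized.

### 1.4 Comments on Our Results

**Relationships to algorithms for quadratic forms.** An arbitrary quadratic form can be maximized over $[-1,1]^n$ within $O(\log n)$ [17]. Alon, Makarychev, Makarychev and Naor [3] achieve $O(\log\chi)$ for forms supported on the edges of a $\chi$-colorable graph. The matrix $B$ has a negative diagonal and is nonzero on every non-edge, so their result does not apply. We start from Gaussian truncation, as in [3, 6], and repair the truncated vector by a convex program.

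**Other borrowed ideas.** Lemma 2.1 combines pipage rounding [2] with the shifting argument of Motzkin and Straus [16]. Lemma 3.3 is a packing version of Smith's description [20] of the graphs with one positive eigenvalue. Theorem 3.1 adapts the doubled Max-Cut construction of [8], which uses parallel edges, to simple graphs of linear order.

**Weighted graphs.** The weighted hard instances of [8] are copies of $K_{2,n}$ with two loops. Our algorithmic results therefore do not extend to that setting unless NP has efficient randomized algorithms.

## 2 Basic Results on Rounding Fractional Clusters

Call a coordinate of $x\in[0,1]^V$ *fractional* if it is neither $0$ nor $1$. The first lemma shows where cliques enter.

**Lemma 2.1.** *Let $\Phi(x)$ be $x^{\mathrm T}Ax$ plus an affine function, and let $F\subseteq V$ carry positive weights $w_v$. Given $x\in[0,1]^V$, we can change $x$ on $F$ in polynomial time, staying in $[0,1]^V$, so that $\sum_{v\in F}w_vx_v$ is preserved, at most one coordinate in $F$ is fractional, and $\Phi$ drops by at most $\omega/2$.*

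*Proof.* Take fractional $u,v\in F$ with $w_u\le w_v$, and let $b=\mathbf 1_u-(w_u/w_v)\mathbf 1_v$. The point $x+sb$ lies in the cube for $s$ in an interval $[-s_1,s_2]$ with $s_1+s_2\le1$. Move to the better endpoint. This makes another coordinate integral.

The coefficient of $s^2$ in $\Phi(x+sb)$ is $b^{\mathrm T}Ab$. If $u,v$ are non-adjacent it is $0$, and nothing is lost. Otherwise it is at least $-2$, and the loss is at most $2s_1s_2\le1/2$. Use non-adjacent pairs as long as possible. The fractional nodes of $F$ then form a clique, so fewer than $\omega$ moves remain. ∎

**Corollary 2.2.** *If all fractional nodes of $x\in[0,1]^V$ have degree at most $\Delta$, we can find in polynomial time a set $S$ with $Q(S)\ge Q(x)-\omega/2-\Delta^2/(8m)$.*

*Proof.* Apply Lemma 2.1 to the fractional nodes, with $w=d$ and $\Phi=x^{\mathrm T}Ax$. As $d\cdot x$ is preserved, $Q$ drops by at most $\omega/2$. In the last fractional coordinate $x_v$, the quadratic coefficient of $Q$ is $-d_v^2/2m$. The better of its two roundings loses at most $d_v^2/(8m)$. ∎

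The next lemma splits a set of nodes without disturbing the volume.

**Lemma 2.3.** *Let $Z$ be a uniformly random subset of a nonempty set $H\subseteq V$. Put $p=\mathrm{vol}(Z)/\mathrm{vol}(H)$ and $z=\mathbf 1_Z-p\mathbf 1_H$, so that $d\cdot z=0$.*

**(a)** $\mathbb E[z^{\mathrm T}Az]\ge-|H|/4$.

**(b)** *If a vector $a$ is supported on $H$, has sum zero, and satisfies $\|a\|_\infty\ge1/2$, then $|a\cdot z|\ge1/4$ with probability at least $1/2$.*

*Proof.* (a) This is trivial if $H$ is independent. Otherwise let $Q'$ and $d'$ be the form and the degrees of the induced graph $G[H]$. By (1), $z^{\mathrm T}Az\ge Q'(\mathbf 1_Z)=Q'(\xi)/4$, where $\xi=2\mathbf 1_Z-\mathbf 1_H$ consists of independent signs. Moreover $\mathbb E\,Q'(\xi)=-\sum(d'_v)^2/\sum d'_v\ge-|H|$.

(b) We have $a\cdot z=\sum_{v\in Z}a_v$. Adding or removing a fixed node with $|a_v|\ge1/2$ changes this sum by at least $1/2$. ∎

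The loss $\Delta^2/(8m)$ in Corollary 2.2 can be of order $n$. We now remove it at the price of a constant factor.

**Theorem 2.4.** *There is a constant $C_0$ such that, given $y\in[-1,1]^V$, we can find in expected polynomial time a set $S$ with $Q(S)\ge0$ and*
$$Q(y)\le C_0\,\big(Q(S)+\omega\big).$$
*In particular, $q_f\le C_0(q+\omega)$.*

*Proof.* We output the best of $\emptyset$ and the sets constructed below. Let $\Lambda=n^2/m$, and note that $\Lambda\le2n$. Corollary 2.2, applied to $(\mathbf 1+y)/2$, gives a set $S_0$ with
$$Q(y)\le4Q(S_0)+2\omega+\Lambda/2.\tag{4}$$
So we are done if $\Lambda$ is bounded, or if we can find a set of value $\Omega(\Lambda)$. Such a set exists unless most nodes are twins.

**Lemma 2.5.** *Let $\varepsilon=10^{-4}$. If $\Lambda$ exceeds a sufficiently large constant and every twin class has at most $0.9n$ nodes, we can find in expected polynomial time a set $S$ with $Q(S)\ge\varepsilon^2\Lambda/4$.*

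*Proof.* Call $v$ *low* if $d_v\le100m/n=100n/\Lambda$, and a *hub* if $d_v>\varepsilon n$. At most $n/50$ nodes are not low, and no low node is a hub. The set $H$ of hubs satisfies $|H|\le2n/(\varepsilon\Lambda)$. Also $\omega\le2\sqrt m=2n/\sqrt\Lambda$.

**Case 1: at least $n/50$ low nodes have a neighbor outside $H$.** Assign each such node to one such neighbor, its *center*. Let $n_c\ge 1$ be the number of nodes assigned to the center $c$, and sort the centers by increasing $d_c/n_c$. In every prefix of this order,
$$\frac{\sum d_c}{\sum n_c}\le\frac{2m}{n/50}=\frac{100m}{n}.$$
Let $s=\lfloor\varepsilon\Lambda/200\rfloor\le n/50$, and take the shortest prefix with $\sum n_c\ge s$. Treating its last center separately, we see that its volume is at most $100sm/n+\varepsilon n$.

Let $S$ consist of these centers and $s$ nodes assigned to them. Then $2e(S)\ge s$ and $\mathrm{vol}(S)\le200sm/n+\varepsilon n\le2\varepsilon n$. Hence $Q(S)\ge s-2\varepsilon^2\Lambda\ge48\varepsilon^2\Lambda-1$, which suffices.

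**Case 2: otherwise.** At least $0.96n$ low nodes have all their neighbors in $H$, and these nodes form an independent set. Greedily choose disjoint pairs of non-twins among them. The unpaired ones are all twins, so we get $\nu\ge0.03n$ pairs.

For the $i$-th pair $u,v$, with $r=d_u/d_v\le1$, put $b_i=\mathbf 1_u-r\mathbf 1_v$ and $a_i=Ab_i$. Then $a_i$ is supported on $H$ and has sum $d\cdot b_i=0$. Some node is adjacent to $v$ but not to $u$, and there $a_i$ equals $-r$. At any neighbor of $u$ it is at least $1-r$. Thus $\|a_i\|_\infty\ge1/2$.

Take $Z,p,z$ as in Lemma 2.3, let $\rho=\min\{p,1-p\}$, and set
$$x=p\mathbf 1+z+\rho\sum_i\operatorname{sign}(a_i\cdot z)\,b_i .$$
Then $x\in[0,1]^V$, and $x$ is integral on $H$. Since $d\cdot(x-p\mathbf 1)=0$ and the pairs lie in an independent set,
$$Q(x)=z^{\mathrm T}Az+2\rho\sum_i|a_i\cdot z|.$$

Hubs have degrees between $\varepsilon n$ and $n$, so $\rho\ge\varepsilon\min\{|Z|,|H\setminus Z|\}/|H|$. We claim that, for each $i$, the events $|a_i\cdot z|\ge1/4$ and $\rho\ge\varepsilon/16$ hold together with probability at least $1/4$. The first has probability at least $1/2$ by Lemma 2.3(b).

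- If $|H|\le16$, the first event forces $\emptyset\ne Z\ne H$, which implies the second.
- If $|H|>16$, Chebyshev's inequality shows that the second fails with probability at most $4/|H|\le1/4$.

Consequently $\mathbb E\,Q(x)\ge\nu\varepsilon/128-|H|/4\ge2\varepsilon^2n$. As $Q(x)\le n^2$, an expected $O(n)$ trials produce an $x$ with $Q(x)\ge\varepsilon^2n$. Corollary 2.2 with $\Delta=\varepsilon n$ then gives
$$Q(S)\ge\varepsilon^2n-\frac{n}{\sqrt\Lambda}-\frac{\varepsilon^2n}{4}\ge\frac{\varepsilon^2n}{2}\ge\frac{\varepsilon^2\Lambda}{4}.\qquad∎$$

We return to the theorem. By (4) and Lemma 2.5, we may assume that some twin class $U$ has more than $0.9n$ nodes. Let $W$ be its neighborhood, $k=|W|$, and $R=V\setminus(U\cup W)$. If $m\ge2kn$, then
$$Q(U\cup W)\ge1.8kn-\frac{(2kn)^2}{2m}\ge0.8n\ge0.4\Lambda,$$
and (4) again finishes the proof. So assume $m<2kn$.

For any vector $g$, the edges at $U$ contribute $2(\sum_Ug_u)(\sum_Wg_w)$ to $g^{\mathrm T}Ag$. Therefore:

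(∗) *If $g$ sums to zero on $W$, then $g^{\mathrm T}Ag$ does not depend on the coordinates in $U$.*

Obtain $y'$ from $y$ by subtracting from every coordinate the mean of $y$ over $W$, and then setting the coordinates in $U$ to zero. Then $\|y'\|_\infty\le2$, and (1) and (∗) give $Q(y)\le y'^{\mathrm T}Ay'$.

**Case I: $k=1$.** Here $y'$ is supported on $R$, so $Q(y)\le8e(R)$. Every node of $R$ has a neighbor in $R$, since otherwise it would belong to $U$. Hence $e(R,\bar R)\le|R|\le\min\{2e(R),0.1n\}$. By (2),
$$Q(R)\ge\frac{3.6\,n\,e(R)-0.2\,n\,e(R)}{4n}=0.85\,e(R)\ge\frac{Q(y)}{10}.$$

**Case II: $k\ge2$.** Let $p=\lfloor k/2\rfloor/k\in[1/3,1/2]$ and $\Phi(x)=(x-p\mathbf 1)^{\mathrm T}A(x-p\mathbf 1)$. Start from $x=p\mathbf 1+y'/100$, for which $\Phi(x)\ge10^{-4}Q(y)$.

Apply Lemma 2.1 to $W$ with unit weights. The sum over $W$ is the integer $pk$, so no fractional coordinate remains there. Next apply it to $R$ with weights $d_v$. The last fractional coordinate in $R$ can be rounded without loss, because $\Phi$ is affine in each coordinate. Now $\Phi(x)\ge10^{-4}Q(y)-\omega$.

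We bound $|d\cdot(x-p\mathbf 1)|$. The nodes of $U$ contribute $0$. Those of $W$ contribute $\sum_W(d_w-|U|)(x_w-p)$, which is at most $0.1kn$ in absolute value. Those of $R$ contribute at most $0.02\cdot2m+0.1n\le0.13kn$, where $0.1n$ accounts for the last rounding. The total is less than $k|U|/3$.

Finally, replace $x$ on $U$ by the indicator of $j$ nodes. By (∗) this preserves $\Phi$, and it adds $k(j-p|U|)$ to $d\cdot x$. So some $j\in\{0,\dots,|U|\}$ gives $|d\cdot(x-p\mathbf 1)|\le k/2$. The vector $x$ is now integral. Since $m\ge k|U|\ge k^2$,
$$Q(x)\ge\Phi(x)-\frac{k^2}{8m}\ge10^{-4}Q(y)-\omega-1.\qquad∎$$

## 3 Results for Graphs of Small Modularity

### 3.1 Hardness in the Presence of Large Cliques

An approximation with any finite ratio decides whether $\mathsf{OPT}>0$. For randomized algorithms, ETH below is meant in its randomized form.

**Theorem 3.1.** *Deciding whether $\mathsf{OPT}>0$ is NP-complete for connected simple graphs. Under ETH it cannot be done in time $2^{o(\omega)}n^{O(1)}$. Under ETH it also cannot be done in polynomial time on the graphs with $\omega\le f(n)$, for any $f$ with $f(n)/\log n\to\infty$.*

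*Proof.* Membership in NP is clear. We reduce from the following problem: given a graph $G_0$ of maximum degree $3$, with $n_0$ nodes and $m_0$ edges, does it have a cut with more than $K$ edges? We may assume $m_0/2\le K\le m_0$.

This problem is NP-complete, and under ETH it needs time $2^{\Omega(n_0)}$. This follows from sparsification [11] and the standard linear reductions through Not-All-Equal-3-SAT. (Use a triangle per clause and a path per variable, and join each corner of a triangle to its own path node, of the parity given by its literal.)

Build a graph $H$ on a node set $W$ from:

- two copies of $G_0$, with corresponding nodes joined by an edge;
- $L=200n_0$ further disjoint edges;
- $8K-4m_0$ isolated nodes.

Call the $n_0+L$ edges outside the two copies *rungs*. Let $k=|W|$, let $h_v\le4$ be the degrees in $H$, and put $\kappa=2K+n_0+L$. Then $k+\sum h_v=4\kappa$ and $\sum h_v\ge k$.

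The graph $G$ is the complement of $H$, completely joined to an independent set $U$ of any positive even size. It is connected, and $\omega=O(n_0)$.

Consider a set $S$, and let $p=|S\cap W|/k$. By (2) we may assume $\delta:=1/2-p\ge0$. Let $y$ be the restriction of $\mathbf 1_S-p\mathbf 1$ to $W$. It sums to zero, so (1) gives
$$Q(S)\le-\Theta,\qquad\text{where }\Theta=\|y\|_2^2+y^{\mathrm T}A_Hy.$$
Equality holds if $\mathrm{vol}(S)=2mp$. Write $y_v=\xi_v/2+\delta$ with $\xi_v=\pm1$, and let $\gamma$ be the number of edges of $H$ cut by $S$. We have $\|y\|_2^2=k(1/4-\delta^2)$ and $y^{\mathrm T}A_Hy=\sum h_vy_v^2-\gamma$. Hence
$$\Theta=\kappa-\gamma+\delta\sum h_v\xi_v+\delta^2\Big(\sum h_v-k\Big).\tag{5}$$

**Completeness.** Suppose $G_0$ has a cut with more than $K$ edges. Use it on one copy and its reverse on the other. Split each further edge, the isolated nodes of $H$, and $U$ evenly. Then $\delta=0$, $\mathrm{vol}(S)=m$ and $\gamma>\kappa$. So $Q(S)>0$.

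**Soundness.** Suppose every cut of $G_0$ has at most $K$ edges. We show that $\Theta\ge0$, so that $\mathsf{OPT}=0$ by (3).

- *$p\ge3/8$.* If $j$ rungs are uncut, then $\gamma\le\kappa-j$. The ends of a rung have equal degrees, so $|\sum h_v\xi_v|\le8j$. Now use (5) and $\delta\le1/8$.
- *$1/10<p<3/8$.* Each of the $L$ further edges $uv$ contributes $(y_u+y_v)^2\ge1/25$ to $\Theta$. The rest of $H$ contributes at least $-8n_0=-L/25$.
- *$p\le1/10$.* The matrix $I+A_H$ is nonnegative, with unit diagonal and row sums at most $5$. Expanding gives $\Theta\ge(1-10p)|S\cap W|\ge0$.

Taking $|U|=2$ proves the first two claims. For the third, take $|U|\approx2^{\beta n_0}$ with an arbitrarily small constant $\beta>0$. Then $\omega=O(\beta^{-1}\log n)\le f(n)$ for large $n_0$, and a polynomial algorithm would solve the cut problem in time $2^{O(\beta n_0)}$. ∎

### 3.2 A Structure Theorem

**Theorem 3.2.** *Every graph $G$ satisfies the following.*

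**(a)** *Deleting $O(\omega+m\,\mathsf{OPT})$ nodes leaves a complete multipartite graph together with isolated nodes.*

**(b)** $t(G)=O(\omega+m\,\mathsf{OPT})$.

*Proof.* By Theorem 2.4 and (3), it suffices to prove bounds of the form $O(\omega+q_f)$. Part (a) then follows from the next lemma.

**Lemma 3.3.** *In polynomial time we can find $X\subseteq V$ and $y\in[-1,1]^V$ such that $Q(y)\ge|X|/11$, and $G-X$ is a complete multipartite graph together with isolated nodes.*

*Proof.* An *obstruction* consists of two disjoint edges $uv$ and $ww'$ such that $w$ is adjacent to neither $u$ nor $v$. Given one, choose $\alpha,\beta$ with $\max\{|\alpha|,|\beta|\}=1$ so that
$$g=\alpha(\mathbf 1_u+\mathbf 1_v)+\beta(\mathbf 1_w+\tfrac14\mathbf 1_{w'})$$
is orthogonal to $d$. Then $Q(g)=g^{\mathrm T}Ag\ge2\alpha^2+\beta^2/2-|\alpha\beta|\ge3/8$.

Let $X$ be the node set of a maximal family of disjoint obstructions. Add up their vectors $g$ one at a time, each with the sign that makes its cross term with the current sum nonnegative. The result $y$ has $Q(y)\ge3|X|/32$.

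The graph $G-X$ has no obstruction. Hence non-adjacency is transitive on its non-isolated nodes, and they induce a complete multipartite graph. ∎

For (b), let $P_0$ be the set of isolated nodes of $G-X$, and let $P_1,\dots,P_\ell$ be the parts of the rest. Then $\ell\le\omega$. In each $P_j$, choose one node from every twin class of $G$ that meets it. Group the chosen nodes of $P_j$ into triples, leaving at most two over. If there are $\nu$ triples in all, then
$$t(G)\le|X|+3\nu+2(\omega+1).$$

Let the $i$-th triple be $u,v,w$ with $d_u\le d_v\le d_w$, and write $d_v=\theta d_u+(1-\theta)d_w$ with $\theta\in[0,1]$. Put
$$b_i=\theta(\mathbf 1_v-\mathbf 1_u)+(1-\theta)(\mathbf 1_v-\mathbf 1_w),\qquad a_i=Ab_i.$$
The three nodes have the same neighbors outside $X$, so $a_i$ is supported on $X$. Its sum is $d\cdot b_i=0$. The integer vectors $A(\mathbf 1_v-\mathbf 1_u)$ and $A(\mathbf 1_v-\mathbf 1_w)$ are nonzero and have opposite signs in no coordinate. Hence $\|a_i\|_\infty\ge\max\{\theta,1-\theta\}\ge1/2$.

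Suppose $\nu>0$, so that $X\neq\emptyset$. Take $z$ from Lemma 2.3 with $H=X$, and let $g=\sum_i\operatorname{sign}(a_i\cdot z)b_i$. Then $z+g\in[-1,1]^V$ is orthogonal to $d$. Also $g^{\mathrm T}Ag=0$, since $g$ vanishes on $X$ and $Ag$ is supported on $X$. Thus
$$q_f\ge\mathbb E\Big[z^{\mathrm T}Az+2\sum_i|a_i\cdot z|\Big]\ge\frac{\nu-|X|}{4}.$$
Together with $|X|\le11q_f$, this gives $t(G)\le56q_f+2\omega+2$. ∎

Neither term in Theorem 3.2 can be reduced by more than a constant factor. For $m\,\mathsf{OPT}$, consider a long cycle. For $\omega$, delete from $K_n$ the edges of $\lfloor n/4\rfloor$ disjoint two-edge paths. This graph has modularity zero [14] and contains $\lfloor n/4\rfloor$ disjoint obstructions. It shows that the term $\omega$ in Theorem 2.4 is necessary too.

### 3.3 An Exact Algorithm

**Lemma 3.4.** *Given the set $X$ of Lemma 3.3, an optimal $2$-clustering can be found in time $2^{|X|}n^{O(1)}$.*

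*Proof.* Try every choice of $S'=S\cap X$. With $P_0,\dots,P_\ell$ as above,
$$e(S)=e(S')+\sum_{v\in S\setminus X}(A\mathbf 1_{S'})_v+\sum_{1\le i<j\le\ell}|S\cap P_i|\,|S\cap P_j|.$$
Scan the nodes outside $X$ part by part. A dynamic program records the volume chosen so far, the number of nodes chosen in completed parts other than $P_0$, and the number chosen in the current part. For each of these polynomially many states, it stores the largest possible $e(S)$. This suffices, as $Q(S)=2e(S)-\mathrm{vol}(S)^2/2m$. ∎

**Corollary 3.5.** *Whether $\mathsf{OPT}=0$ can be decided without error in expected time $2^{O(\omega)}n^{O(1)}$.*

*Proof.* Round the vector of Lemma 3.3 by Theorem 2.4. If $Q(S)>0$, then $\mathsf{OPT}>0$. Otherwise $|X|\le11C_0\omega$, and we use Lemma 3.4. ∎

## 4 Hardness and Approximation in Terms of the Chromatic Number

### 4.1 Logarithmic Hardness

The Unique Games Conjecture is used only in this subsection. A proof of it has been announced in [19].

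**Theorem 4.1.** *Assume the Unique Games Conjecture. There is $c>0$ such that, for every sufficiently large fixed $r$, approximating $\mathsf{OPT}$ within $c\log r$ on triangle-free $r$-colorable graphs is NP-hard under randomized reductions.*

*Proof.* We use the following result of Khot and O'Donnell.

**Theorem 4.2** [12]. *Assume the Unique Games Conjecture. There is $C$ such that, for every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish weighted graphs of total weight $1$ with maximum cut at least $1/2+\varepsilon$ from those with maximum cut at most $1/2+C\varepsilon/\log(1/\varepsilon)$.*

Take $\varepsilon=r^{-1/2}$ and an instance with $n_0$ nodes and weights $w_{ij}$. Greedily assign $r$ colors so that the monochromatic pairs have total weight at most $1/r$, and reset their weights to zero. Let $f(\beta)=-\sum_{i<j}w_{ij}\beta_i\beta_j$. Its maximum $\varphi$ over $[-1,1]^{n_0}$ is attained at a sign vector. In the first case of Theorem 4.2 we have $\varphi\ge\varepsilon$, and in the second $\varphi=O(\varepsilon/\log r)$.

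Define a weighted graph $\Gamma$ on the pairs $(i,\sigma)$ with $\sigma=\pm1$. If $i$ and $j$ have different colors, join $(i,\sigma)$ and $(j,\sigma')$ with weight $1-\sigma\sigma'w_{ij}$. For a vector $x$ with entries in $[0,1]$, put $\alpha_i=x_{i,+}+x_{i,-}$ and $\beta_i=x_{i,+}-x_{i,-}$. Expansion gives
$$Q_\Gamma(x)=Q_0(\alpha)+2f(\beta),$$
where $Q_0$ is the form of the complete multipartite graph on the color classes. By (1), $Q_0\le0$: once $\alpha$ is shifted to have sum zero, the adjacency form is minus the sum of the squared class sums. Also $Q_0(\mathbf 1)=0$. So the maximum of $Q_\Gamma(x)$ is $2\varphi$, and it is attained at an integral $x$.

Let $L=n_0^{12}$ and $\rho=n_0^{-8}$. Replace each node of $\Gamma$ by $L$ copies, giving $n=2n_0^{13}$ nodes. Join each pair independently, with probability $\rho$ times its weight. Then delete an edge from every triangle. The resulting graph $G$ is triangle-free and $r$-colorable.

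Before the deletions, Bernstein's inequality and a union bound show that, with high probability, all counts $e(S)$ and $e(S,\bar S)$ are within $O(n^{3/2}\rho^{1/2})=O(n_0^{15.5})$ of their means. The expected number of triangles is $O(n^3\rho^3)=O(n_0^{15})$. So with high probability the total error in each count is $o(\rho L^2)$, as $\rho L^2=n_0^{16}$. By (1),
$$Q(S)=\min_{0\le\lambda\le1}\big[2(1-\lambda)^2e(S)+2\lambda^2e(\bar S)-2\lambda(1-\lambda)e(S,\bar S)\big],$$
which is a Lipschitz function of the three counts. At their means it equals $\rho L^2Q_\Gamma(x)$, where $x$ lists the fractions of copies lying in $S$.

Hence $q=(2\varphi+o(1))\rho L^2$ with high probability. By (3), the values of $m\,\mathsf{OPT}$ in the two cases differ by a factor $\Omega(\log r)$. ∎

### 4.2 Logarithmic Approximation

**Theorem 4.3.** *There is a randomized algorithm that, given any simple graph, runs in expected time $2^{O(\omega)}n^{O(1)}$ and with high probability returns a clustering of modularity at least $\mathsf{OPT}/O(\log\chi)$. It is not given $\omega$, $\chi$ or a coloring.*

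*Proof.* Compute $X$ by Lemma 3.3. If $X=\emptyset$, use Lemma 3.4. Otherwise $q_f\ge3/8$, and we first approximate the fractional optimum.

**Lemma 4.4.** *If $q_f\ge3/8$, a randomized polynomial-time algorithm finds, with high probability, a vector $y\in[-1,1]^V$ with $Q(y)\ge q_f/O(\log\chi)$.*

*Proof.* Consider the semidefinite program that maximizes $\sum B_{uv}\langle\mathbf v_u,\mathbf v_v\rangle$ over vectors of length at most $1$. Its dual minimizes the trace of a nonnegative diagonal matrix $D$ such that $P=D-B$ is positive semidefinite. Both programs are strictly feasible, and their common value is at least $q_f$. So in polynomial time we can find a dual solution of trace $s\ge q_f$ and a primal solution of value at least $0.99s$.

Write $D(y)=y^{\mathrm T}Dy$ and $P(y)=y^{\mathrm T}Py$. Let $Y_u=\langle\mathbf g,\mathbf v_u\rangle$ for a standard Gaussian vector $\mathbf g$. Then
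$$0.99s\le\mathbb E\,Q(Y)\le\mathbb E\,D(Y)\le s,\qquad\mathbb E\,P(Y)\le0.01s.\tag{6}$$

**The algorithm.** Sample $Y$, and consider
$$\Psi(y)=Q(y)-D(y-Y)=-P(y)+2y^{\mathrm T}DY-D(Y).$$
This function is concave and at most $Q(y)$. For each positive integer $T$ up to $O(\sqrt{\log n})$, maximize it over $[-T-1,T+1]^V$, and divide the maximizer by $T+1$. Return the best of these vectors and $0$. The slack below absorbs the errors of finite precision.

**The analysis.** Fix a proper coloring $V_1,\dots,V_\chi$, which is used only in the analysis. Put $\eta^2=3e^{-T^2/4}$, and choose an integer $T=O(\sqrt{\log\chi})$ such that
$$4\eta+\big(8+(T+1)^2\big)\chi\eta^2\le0.4.\tag{7}$$
Let $\tau_u=Y_u$ if $|Y_u|>T$, and $\tau_u=0$ otherwise. By Cauchy–Schwarz,
$$\mathbb E\,\tau_u^2\le\big(\mathbb E\,Y_u^4\cdot\Pr[|Y_u|>T]\big)^{1/2}\le\eta^2.$$
Let $\mu_c$ be the degree-weighted mean of $\tau$ on $V_c$, and let $\mu=\max_c|\mu_c|$. By convexity $\mathbb E\,\mu_c^2\le\eta^2$, so $\mathbb E\,\mu^2\le\chi\eta^2$. Define $F_u=\tau_u-\mu_c$ for $u\in V_c$, and put $y^*=Y-F$. Then
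$$\mathbb E\,F_u^2\le4\eta^2,\qquad\|y^*\|_\infty\le T+\mu.$$

Let $F^c$ agree with $F$ on $V_c$ and vanish elsewhere. It is orthogonal to $d$ and supported on an independent set. Hence $Q(F^c)=0$, that is, $P(F^c)=D(F^c)$. Since $P$ is positive semidefinite and $D$ is diagonal,
$$P(F)\le\chi\sum_cP(F^c)=\chi D(F).$$
It follows that
$$\Psi(y^*)=D(Y)-2F^{\mathrm T}DY-P(Y-F)\ge D(Y)-2F^{\mathrm T}DY-2P(Y)-2\chi D(F).$$
Taking expectations and using (6), we get $\mathbb E\,\Psi(y^*)\ge(0.97-4\eta-8\chi\eta^2)s$.

When $\mu>1$, we have $\Psi(y^*)\le D(y^*)\le s(T+1)^2\mu^2$. This event therefore contributes at most $s(T+1)^2\chi\eta^2$ to the expectation. By (7), the event $\mu\le1$ contributes at least $s/2$. On that event $y^*$ is feasible for the concave program.

So the returned vector has expected value at least $s/(2(T+1)^2)$. Its value always lies in $[0,s]$. It thus reaches $s/(4(T+1)^2)$ with probability at least $1/(4(T+1)^2)$, and we keep the best of $n$ independent runs. ∎

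Let $y$ be the better of the vectors from Lemmas 3.3 and 4.4. Then $Q(y)\ge|X|/11$ always, and $Q(y)\ge q_f/O(\log\chi)$ with high probability. Round $y$ to a set $S$ by Theorem 2.4.

**Case I: $Q(S)\ge Q(y)/(2C_0)$.** Return $\{S,\bar S\}$. Its modularity is $Q(S)/m$, which by (3) is at least $\mathsf{OPT}/O(\log\chi)$ with high probability.

**Case II: $Q(S)<Q(y)/(2C_0)$.** Theorem 2.4 gives $Q(y)<2C_0\omega$, and hence $|X|<22C_0\omega$. Lemma 3.4 finds an optimal $2$-clustering in time $2^{O(\omega)}n^{O(1)}$. By (3), its modularity is at least $\mathsf{OPT}/2$. ∎
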